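# Counterfactual Identifiability via Volume Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Markovian counterfactual identifiability theorem of Ribeiro et al. (2025), in corrected form. A correction is unavoidable: with the Euclidean inner product, the printed inequality is false in every dimension $d>1$. Under the original assumptions, we prove the identifiability conclusion and the Jacobian-weighted inequality that the original argument establishes. We also prove a derivative-free form of that inequality for every pair of distinct outcomes. No theorem from optimal transport or Monge–Ampère theory is invoked. Caffarelli's regularity theory, on which the original proof rests, is replaced by a count of disjoint translates of one convex set.

## 1 Introduction

Causal models that generate the same data can disagree about what would have happened to an individual. Identifying a counterfactual therefore requires a restriction on the mechanism. For scalar outcomes, strict monotonicity in the noise suffices (Nasr-Esfahany et al., 2023). For vector outcomes, Ribeiro et al. (2025) take the mechanism to be a dynamic optimal transport (OT) map from uniform noise. Their main result, Theorem 4.12, asserts that the counterfactual map is strictly monotone, and they conclude that it is identified.

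Where does the difficulty lie? Each outcome must come from exactly one noise value, and each noise value must give exactly one outcome. Brenier's theorem provides this only almost everywhere. The original proof combines it with the Benamou–Brenier formula and Caffarelli's $C^{2,\alpha}$ theory, then integrates a product of Jacobians.

We prove the one-to-one property directly. Suppose two noise values explained one outcome. Then arbitrarily many disjoint copies of a set of outcomes would be explained by a set of noise values whose volume can account for only a bounded number of them. Once this is ruled out, strict monotonicity and uniqueness each follow from one identity.

We do not prove the printed inequality in its Euclidean reading, because a linear mechanism refutes it (Proposition 4.2). The valid inequality pairs counterfactual differences with differences of *ranks* (Theorem 4.8).

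## 2 Related Work

OT maps from a fixed reference law serve as vector quantiles, and their inverses as vector ranks (Carlier et al., 2016; Chernozhukov et al., 2017; Ghosal and Sen, 2022). The counterfactual map studied here is the quantile-preserving map of De Lara and Ganassali (2025). They show that it is unique almost everywhere and that it generally differs from the OT map between the two outcome laws. Braun et al. (2026) read Theorem 4.12 as a uniqueness statement for a fixed prior, and show that the counterfactual depends on that prior.

Caffarelli (1992a,b) proved that OT between densities bounded above and below on convex bodies is a homeomorphism. Combining this with Brenier (1991) is the shortest earlier route we know to parts (i) and (ii) of our theorem. The treatment closest to ours is that of Jhaveri and Savin (2022); see also Figalli and Jhaveri (2023). It passes through centred sections, normalisation by John's lemma, an Alexandrov-type maximum principle and an engulfing property, and it yields a Hölder estimate. We need no such estimate and use none of these four tools.

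Several of our ingredients are borrowed. Counting disjoint sets against mass balance comes from Jhaveri and Savin (2022, Lemma 3.2). Comparing a convex function at $x$ and $2x$ is standard; see Collins and Tong (2025, Proposition 2.6). The construction of potentials is that of Gangbo (1994), and the straight-line argument goes back to McCann (1997) and Benamou and Brenier (2000). Our contributions are the direct proof of Lemma 4.5 and the correction of the theorem's statement.

## 3 Preliminaries

### 3.1 Structural Causal Models

Consider one assignment $X:=T_{\mathbf{PA}}(U)$ of a structural causal model (SCM), with $X,U\in\mathbb R^d$. We work in the Markovian setting $U\perp\!\!\!\perp\mathbf{PA}$. Write $\mu$ for the law of $U$, and $a,b$ for factual and counterfactual parent values. The conditional law of $X$ given $\mathbf{PA}=a$ is then $\nu_a=(T_a)_\sharp\mu$.

**Counterfactual Inference.** When $T_a$ is invertible, abduction returns the *rank* $R_a(x):=T_a^{-1}(x)$. The counterfactual map is
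$$T^*:=T_b\circ R_a .$$
It is *identified* within a class of SCMs if it is determined by the conditional laws.

### 3.2 Optimal Transport: Static & Dynamic

Let $\Omega,\Lambda\subset\mathbb R^d$ be convex bodies, that is, compact convex sets with nonempty interior. Let $\mu,\nu$ be probability measures on them with densities in $[1/\kappa,\kappa]$. We write $|E|$ for Lebesgue measure.

**Static Formulation.** The *gap* of continuous functions $\phi:\Omega\to\mathbb R$ and $\psi:\Lambda\to\mathbb R$ is
$$D(u,x):=\phi(u)+\psi(x)-\langle u,x\rangle .$$
The pair is *admissible* if $D\ge0$. We say that $u$ and $x$ *match* if $D(u,x)=0$.

**Dynamic Formulation.** A *flow* is a measurable family $(G_t)_{t\in[0,1]}$ with $G_0=\mathrm{id}$ and $(G_1)_\sharp\mu=\nu$. For $\mu$-a.e. $u$, its path must be an absolutely continuous solution of $\partial_tG_t(u)=v_t(G_t(u))$, where $v$ is a Borel field. A *dynamic OT flow* minimises the action
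$$\mathcal A(G):=\int_\Omega\int_0^1\|\partial_tG_t(u)\|^2\,\mathrm dt\,\mathrm d\mu(u).$$
The action ignores null sets, so we take the continuous version of the time-1 map when one exists.

## 4 Counterfactual Identifiability: Theoretical Analysis

All proofs are in the appendices. Beyond calculus and basic measure theory, they use the Arzelà–Ascoli theorem and the almost everywhere differentiability of convex functions.

### 4.1 Problem Statement

We keep the setting of Ribeiro et al. (2025, Theorem 4.12), with the density bounds spelled out in their Appendix B.

**Assumption 4.1.** The SCM is Markovian and $\mu$ is uniform on $\Omega=[0,1]^d$. Each $\nu_a$ is carried by a convex body $\Lambda_a$, on which its density lies between two positive constants. Each $T_a$ is the time-1 map of a dynamic OT flow from $\mu$ to $\nu_a$.

Restricted to distinct $x_1,x_2\in\Lambda_a$, the printed conclusion is
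$$\langle T^*(x_1)-T^*(x_2),\,x_1-x_2\rangle>0. \tag{1}$$

**Proposition 4.2 (Failure of Euclidean Monotonicity).** *For every $d>1$, there is an SCM satisfying Assumption 4.1, with mechanisms linear in the noise, for which the left side of (1) is negative on a nonempty open set of pairs.*

**Remark 4.3.** In its final step, the original proof switches to the position-dependent pairing $\langle v,w\rangle_x:=v^\top\partial R_a(x)\,w$, where $\partial$ denotes the Jacobian. What it establishes is
$$\int_0^1\langle\partial T^*(x_t)z,\,z\rangle_{x_t}\,\mathrm dt>0,\qquad z=x_1-x_2,\quad x_t=x_2+tz. \tag{2}$$
This integral is in general different from the left side of (1). The weighted reading may be the intended one, since a remark in their Appendix B.1 gives separate conditions for Euclidean monotonicity.

### 4.2 Volume Counting for Counterfactual Identification

The three lemmas below are stated in the setting of Section 3.2.

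**Lemma 4.4 (Potentials; Gangbo, 1994).** *There is an admissible pair of convex functions for which every point of $\Omega$ and of $\Lambda$ has a match. Almost every point has exactly one, and the resulting maps push $\mu$ to $\nu$ and $\nu$ to $\mu$.*

Fix this pair. Let $E$ be a compact subset of one body and $E'$ a compact subset of the other. If all matches of points of $E$ lie in $E'$, then $E'$ has at least the probability of $E$. The density bounds give
$$|E|\le\kappa^2|E'|. \tag{3}$$

**Lemma 4.5 (Unique Matches).** *Every point of $\Omega$ and of $\Lambda$ has exactly one match.*

**Remark 4.6.** This lemma takes the place of regularity theory. One argument covers interior and boundary points, and it uses no derivatives.

**Lemma 4.7 (Dynamic OT Mechanism).** *The map $T$ sending $u$ to its match is a homeomorphism $\Omega\to\Lambda$. At interior points, $T=\nabla\phi$ and $T^{-1}=\nabla\psi$. Moreover,*
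$$\langle T(u_1)-T(u_2),\,u_1-u_2\rangle>0\qquad\text{for all }u_1\ne u_2. \tag{4}$$
*A dynamic OT flow exists, and the time-1 map of every such flow equals $T$ almost everywhere.*

**Theorem 4.8 (Counterfactual Identifiability in Markovian SCMs).** *Under Assumption 4.1, the following hold for all parent values $a,b$.*

*(i) (Identifiability) The mechanism $T_a$ is a homeomorphism determined by $\nu_a$. The map $T^*:\Lambda_a\to\Lambda_b$ is a homeomorphism determined by $(\nu_a,\nu_b)$. It pushes $\nu_a$ to $\nu_b$ and preserves ranks: $R_b\circ T^*=R_a$.*

*(ii) (Strict monotonicity in rank) For all distinct $x_1,x_2\in\Lambda_a$,*
$$\langle T^*(x_1)-T^*(x_2),\,R_a(x_1)-R_a(x_2)\rangle>0 .$$

*(iii) (Weighted monotonicity) If $x$ and $R_a(x)$ are interior points at which $\partial R_a$ and $\partial T_b$ respectively exist, then $\langle\partial T^*(x)z,z\rangle_x>0$ for all $z\neq0$. In particular, (2) holds whenever this is the case at $x_t$ for almost every $t$.*

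**Remark 4.9.** By (i), two such SCMs with the same conditional laws have the same mechanisms. They are thus $\mathcal L_3$-equivalent in the sense of Ribeiro et al. (2025, Definition 4.8), with the identity as the change of noise. The Jacobians in (iii) are those from which the original proof forms (2). That proof obtains them by also assuming Hölder densities, and we do not reprove this smoothness. Parts (i) and (ii) do not need it.

## 5 Conclusion

With a fixed uniform prior, dynamic OT mechanisms identify counterfactuals, and the counterfactual map is strictly monotone in the factual rank. It need not be monotone in the factual outcome. The regularity behind these facts follows from convexity and a comparison of volumes.

# Appendices

## A Motivating Example: The Choice of Pairing

*Proof of Proposition 4.2.* Let $\mathbf{PA}$ be uniform on $[-3,3]$ and independent of $U$. Set
$$T_a(u)=M_au,\qquad M_a=\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix}\oplus I_{d-2}.$$
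The matrix $M_a$ is symmetric positive definite with determinant 1. Hence $\nu_a$ has density 1 on the convex body $M_a[0,1]^d$.

The functions $\frac12\langle u,M_au\rangle$ and $\frac12\langle x,M_a^{-1}x\rangle$ have gap $\frac12\|M_a^{-1/2}(x-M_au)\|^2$, which vanishes at $x=M_au$. By (9) below, which holds for any admissible pair, the linear flow $(1-t)I+tM_a$ minimises the action. So Assumption 4.1 holds.

Take interior points with $u_1-u_2=(\frac12,0,\dots,0)$ and put $x_i=M_au_i$. Then
$$\langle T^*(x_1)-T^*(x_2),\,x_1-x_2\rangle=\tfrac14\langle(1,b),(1,a)\rangle=\tfrac14(1+ab).$$
For $a=2$ and $b=-2$ this equals $-\frac34$. It remains negative for nearby pairs. ∎

## B Proofs: Counterfactual Identifiability

### B.1 Potentials and Unique Matches

*Proof of Lemma 4.4.* We minimise $J(\phi,\psi)=\int\phi\,\mathrm d\mu+\int\psi\,\mathrm d\nu$ over admissible pairs. Consider the successive replacements
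$$\phi(u)\leftarrow\max_{x\in\Lambda}\{\langle u,x\rangle-\psi(x)\},\qquad \psi(x)\leftarrow\max_{u\in\Omega}\{\langle u,x\rangle-\phi(u)\}.$$
They preserve admissibility and increase neither function. They also make both functions Lipschitz, with a constant depending only on $\Omega,\Lambda$. After adding opposite constants so that $\min\phi=0$, both are uniformly bounded. Arzelà–Ascoli therefore gives a minimiser.

The measures have full support, so neither replacement can change the minimiser. Hence $\phi$ and $\psi$ are convex, and every point has a match.

If $x$ matches $u$, then $u$ minimises $D(\cdot,x)$. Thus an interior point $u$ at which $\phi$ is differentiable has the single match $T(u):=\nabla\phi(u)$. Almost every $u$ is such a point.

Fix $g\in C(\Lambda)$ and $s>0$. Let $\phi_s(u)=\max_x\{\langle u,x\rangle-\psi(x)-sg(x)\}$, attained at $x_s$. For $u$ as above,
$$-g(T(u))\le\frac{\phi_s(u)-\phi(u)}s=-\frac{D(u,x_s)}s-g(x_s)\le-g(x_s).$$
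In particular $D(u,x_s)\le2s\|g\|_\infty$, so $x_s\to T(u)$ as $s\downarrow0$ by compactness. Minimality and dominated convergence give
$$0\le\lim_{s\downarrow0}\frac{J(\phi_s,\psi+sg)-J(\phi,\psi)}s=\int g\,\mathrm d\nu-\int g\circ T\,\mathrm d\mu .$$
Applying this to $\pm g$ yields $T_\sharp\mu=\nu$. Exchanging the two bodies gives the other direction. ∎

*Proof of Lemma 4.5.* By symmetry, it suffices to rule out a point of $\Lambda$ whose compact set $F$ of matches has more than one element.

**Coordinates.** Translating one body leaves $D$ unchanged once a linear term is absorbed into the other body's potential. We may thus assume that the point is $0\in\Lambda$. Since $\Lambda$ has interior, there is $w\in\Lambda$ such that $\langle\cdot,w\rangle$ is not constant on $F$. Translate $\Omega$ so that a maximiser and a minimiser of $\langle\cdot,w\rangle$ on $F$ become $e$ and $-e$. Then $m:=\langle e,w\rangle>0$, and $0\in\Omega$ by convexity.

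Add opposite constants to the potentials so that $\psi(0)=0$. Now $\phi=D(\cdot,0)\ge0$ and $\phi(\pm e)=0$. Admissibility at $\pm e$ gives
$$\psi(x)\ge|\langle e,x\rangle|\qquad\text{for all }x\in\Lambda. \tag{5}$$
If $u_t$ matches $tw$, then $\psi(tw)\le t\langle u_t,w\rangle$. As $t\downarrow0$, all limit points of $u_t$ lie in $F$, so
$$\psi(tw)\le tm+o(t). \tag{6}$$
Finally, suppose that $u$ matches $x$. Expanding $D(2u,x)\ge2D(u,x)$ and $D(u,2x)\ge2D(u,x)$ gives
$$\psi(x)\le\phi(2u)-2\phi(u)\ \text{ if }2u\in\Omega,\qquad \phi(u)\le\psi(2x)-2\psi(x)\ \text{ if }2x\in\Lambda. \tag{7}$$

**The count.** Fix an integer $N>16^d\kappa^4$. For $h>0$, put $t_j=jh/m$. By (6), we can choose $h$ so small that
$$4t_j\le1\quad\text{and}\quad\psi(4t_jw)\le4jh+h\qquad\text{for }j=1,\dots,N.$$
Define
$$S=\{u\in\Omega:\phi(u)\le h\},\qquad K=\{x\in\Lambda:\psi(x)\le h\}.$$
The set $K$ is a neighbourhood of $0$ in $\Lambda$, so $|K|>0$. By the first half of (7), all matches of points of $\frac12S\subset\Omega$ lie in $K$. Hence (3) gives
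$$|S|\le2^d\kappa^2|K|.$$

Now consider the translates $K_j=t_jw+\frac18K$ for $j=1,\dots,N$. By (5), $|\langle e,x\rangle-jh|\le h/8$ on $K_j$, so they are disjoint. For $x=t_jw+\frac18k$ with $k\in K$, we have
$$2x=\tfrac12(4t_jw)+\tfrac14k+\tfrac14\cdot0 .$$
Thus $2x$ and $x$ lie in $\Lambda$. Convexity of $\psi$ and (5) give
$$\psi(2x)-2\psi(x)\le\Big(2jh+\frac h2+\frac h4\Big)-2\Big(jh-\frac h8\Big)=h .$$
By the second half of (7), all matches of points of $\bigcup_jK_j$ lie in $S$. Applying (3) again,
$$N\,8^{-d}|K|\le\kappa^2|S|\le2^d\kappa^4|K| .$$
This contradicts the choice of $N$. ∎

### B.2 The Mechanism and the Counterfactual Map

*Proof of Lemma 4.7.* By Lemma 4.5, the compact set $\{D=0\}$ is the graph of a bijection $T$. A map with compact graph is continuous, so $T$ is a homeomorphism. For $u_1\ne u_2$, expanding the gaps gives
$$\langle T(u_1)-T(u_2),\,u_1-u_2\rangle=D(u_1,T(u_2))+D(u_2,T(u_1)). \tag{8}$$
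Both terms on the right are positive because matches are unique. This proves (4).

By (8) and continuity of $T$,
$$0\le\phi(u')-\phi(u)-\langle T(u),u'-u\rangle=D(u',T(u))=o(\|u'-u\|).$$
So $T=\nabla\phi$ at interior points, and likewise $T^{-1}=\nabla\psi$.

Put $c=\int(\|u\|^2-2\phi)\,\mathrm d\mu+\int(\|x\|^2-2\psi)\,\mathrm d\nu$. For any flow $G$, Cauchy–Schwarz in $t$ and $(G_1)_\sharp\mu=\nu$ give
$$\mathcal A(G)\ge\int\|G_1(u)-u\|^2\,\mathrm d\mu=c+2\int D(u,G_1(u))\,\mathrm d\mu. \tag{9}$$

The maps $G_t(u)=(1-t)u+tT(u)$ are injective by (4). Hence $v_t(G_t(u)):=T(u)-u$ defines a continuous field on the compact space-time region they sweep out, and we extend it by zero. Since $T_\sharp\mu=\nu$, these maps form a flow, and its action is $c$. By (9) it is optimal. Every optimal flow therefore has $D(u,G_1(u))=0$, that is, $G_1(u)=T(u)$, almost everywhere. ∎

*Proof of Theorem 4.8.* Apply Lemma 4.7 to $(\mu,\nu_a)$ and $(\mu,\nu_b)$.

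(i) The maps $T_a$ and $T_b$ are homeomorphisms determined by $\nu_a$ and $\nu_b$. The remaining claims follow from $T^*=T_b\circ T_a^{-1}$.

(ii) This is (4) for $T_b$ at the distinct points $u_i=R_a(x_i)$.

(iii) Put $A=\partial R_a(x)$ and $B=\partial T_b(R_a(x))$. Both are Hessians of convex functions, so both are symmetric positive semidefinite. If either were singular, the corresponding map would send a ball of radius $r$ to a set of volume $o(r^d)$, contradicting (3). Both are therefore positive definite. By the chain rule $\partial T^*(x)=BA$, so
$$\langle\partial T^*(x)z,z\rangle_x=(Az)^\top B\,(Az)>0 .$$
Integrating along the segment gives (2). ∎

### B.3 Assumptions: Summary & Variants

This subsection is not needed for Theorem 4.8. It covers other wordings of the assumptions in Ribeiro et al. (2025).

**Conditional laws.** As they do, we treat the family $(\nu_a)$ as given. The joint law of $(\mathbf{PA},X)$ determines it for almost every $a$.

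**Class of flows.** The uniqueness argument needs only that the straight flow is a competitor. This holds if one minimises over solutions of the continuity equation, since every flow gives a solution with the same action. It also holds if trajectories within the transported support must be unique. Indeed, by (4) the straight field is Lipschitz on $G_t(\Omega)$ with constant $1/\min(t,1-t)$. Each trajectory thus follows a single line for $0<t<1$, and hence on $[0,1]$ by continuity.

**Densities without a lower bound.** Their Lemma 4.6 is worded for positive bounded densities, although its proof assumes two-sided bounds. Our Lemma 4.4 uses only absolute continuity and full support, so it still applies. For almost every $u$, both $u$ and its match then have a single match. On this set, (8) and (9) apply as before. Parts (i) and (ii) follow outside null sets, with bijections in place of homeomorphisms.

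Their Appendix B.4 also requires a Lipschitz velocity field, which makes each time-1 map continuous and injective. The Lipschitz function $\phi$ then has a continuous weak gradient, so it is $C^1$ in $(0,1)^d$. Every interior $u$ has a single match, and (8) gives (ii) for all distinct $x_1,x_2\in T_a((0,1)^d)$, with no lower bound on the densities.
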